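\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\fail}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{On the price of topology in autoencoders:\\ sharp exponents for stability versus latent dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous autoencoder cannot reconstruct a data manifold that does not embed in its latent space. The error can be confined to a set of small probability, but the encoder then becomes steep, and the existing theory does not say how steep. We determine the exponent of this trade-off. Let the data follow an arbitrary distribution on a compact $p$-dimensional manifold or, more generally, subanalytic set. For every latent dimension $n\ge p$, a $K$-Lipschitz encoder and a $1$-Lipschitz decoder reconstruct the data exactly outside a set of probability $K^{-\lceil n/2\rceil}$, up to logarithmic factors. The exponent is optimal for all $p\le n\le 2p$. For $n=p$ it is attained by every closed manifold with nonzero mod 2 homology in the middle dimension. We deduce that, under a bound on the $q$th moment of the Jacobian of the encoder, $1<q<\infty$, the latent dimension required in the worst case is exactly $\max\{p,\,2\min\{\lfloor q\rfloor,p\}+1\}$. For contractive autoencoders and $p\ge2$, this number is $\max\{p,5\}$.
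\end{abstract}

\section{Introduction}
\label{sec:intro}

Autoencoders are a standard tool for nonlinear dimensionality reduction, with uses that range from generative modeling to anomaly detection and the simulation of physical systems. Their design usually starts from the assumption that the data lie on a set $X\subset\R^N$ of small dimension $p$. One then looks for an encoder $E:\R^N\to\R^n$ and a decoder $D:\R^n\to\R^N$ such that $D(E(x))\approx x$, with $n$ close to $p$.

Topology stands in the way of this program. If the two maps are continuous and the reconstruction is exact, then $E$ embeds $X$ in $\R^n$, which may require $n=2p+1$. Batson et al.\ \cite{batson} showed that the obstruction is visible in trained networks: these tear the manifold, and the points near the tear are mistaken for anomalies. They also asked to what extent the phenomenon persists as the latent dimension increases \cite[Section 8]{batson}, and explored the question numerically. Kvalheim and Sontag \cite{ks1,ks2} later proved that, on a compact manifold, the badly reconstructed set can have arbitrarily small measure already for $n=p$. Their theorems place no limit on the steepness of the networks. They therefore give no rate, and they do not distinguish between the latent dimensions $p,p+1,\dots,2p$.

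Here we answer the question in a quantitative form, by studying
\begin{equation}
\label{eq:risk}
\risk(n,K):=\inf_{\substack{\mathrm{Lip}(E)\le K\\ \mathrm{Lip}(D)\le 1}}\;\expe_{x\sim\Prob}|x-D(E(x))|^2
\end{equation}
as $K\to+\infty$. The bound on the decoder only fixes the scale of the latent space, so $K$ may be read as the product of the two Lipschitz constants.

Our starting point is an idea of Franco, Fraulin, Manzoni and Zunino \cite{ffmz}, developed for the reduced order modeling of PDEs with random parameters. When the error is measured on average, they keep a regular decoder fixed, take as encoder a merely \emph{measurable right inverse} of it, and restore continuity afterwards. This lowers the latent dimension from the value $2p+1$ of the worst-case theory \cite{fmz} to $p$. An arbitrary right inverse says nothing about \eqref{eq:risk}. We construct a Lipschitz decoder that has a right inverse with the mildest singularities that topology allows in general.

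Specifically, we prove that $\risk(n,K)\le K^{-\lceil n/2\rceil+o(1)}$ for all $n\ge p$, whatever the topology of $X$ and the distribution $\Prob$, and we give matching examples for all $p\le n\le2p$. For comparison, cutting a manifold open along a hypersurface costs $K^{-1}$. Thus a $100$-dimensional data set encoded in $\R^{100}$ always admits the exponent $50$, and every two additional latent variables raise the worst-case exponent by one. The same construction yields the exact latent dimension needed by contractive autoencoders \cite{rifai}. Finally, for each closed manifold and each $n$, we characterize the exact order of the probability that the error exceeds a fixed tolerance.

Section \ref{sec:setup} states the problem, reviews earlier work and illustrates the construction. Section \ref{sec:prelim} collects the tools. The main results and their proofs are in Section \ref{sec:theory}, and Section \ref{sec:cases} applies them to some standard data manifolds.

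\section{Problem setup}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The data follow a Borel probability measure $\Prob$ on a set of the following kind.

\begin{definition}
A compact set $X\subset\R^N$ is \emph{tame of dimension $p$} if it is bi-Lipschitz homeomorphic to a compact subanalytic set of dimension $p$. We always assume $p\ge1$.
\end{definition}

Finite polyhedra are tame. So are compact smooth submanifolds, with or without boundary, since they have bi-Lipschitz triangulations. Other examples are finite unions of compact analytic submanifolds, with arbitrary intersections, and images of a cube under an analytic map or a ReLU network.

Besides \eqref{eq:risk}, we consider the probability of failure at tolerance $\delta\ge0$,
\[
\fail_\delta(n,K):=\inf_{\substack{\mathrm{Lip}(E)\le K\\ \mathrm{Lip}(D)\le 1}}\;\Prob\big(|x-D(E(x))|>\delta\big).
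\]
In anomaly detection, this is the smallest achievable rate of false alarms at threshold $\delta$. The two quantities are related by
\begin{equation}
\label{eq:compare}
\delta^2\,\fail_\delta(n,K)\le\risk(n,K)\le\mathrm{diam}(X)^2\,\fail_0(n,K).
\end{equation}
The first inequality is Markov's. For the second, compose $D$ with the projection onto the convex hull of $X$. Accordingly, our main upper bound concerns $\fail_0$, while our lower bounds concern $\fail_\delta$ with $\delta>0$.

\begin{remark}
The value of $\risk(n,K)$ does not change if $E$ and $D$ are required to be ReLU networks. Indeed, multiply a Lipschitz map by $1-\varepsilon$, mollify it, interpolate it on a fine regular triangulation of a large cube, and precompose with the projection onto that cube. This approximates the map uniformly on a given compact set without increasing its Lipschitz constant, and the result is a ReLU network by \cite{arora}. We do not estimate the size of these networks.
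\end{remark}

\subsection{Topological obstructions and earlier work}

The literature offers three responses to the obstruction. One can raise the latent dimension until an embedding exists, as in \cite{fmz} and in the bi-Lipschitz autoencoders of \cite{zhan}. One can replace the latent space by several charts \cite{chart}. Or one can give up a set of small measure, as in \cite{ks1,ks2,ffmz}, which are the works closest to ours. In \cite{ks1,ks2} the discarded set is a neighborhood of a union of stable manifolds of a gradient flow, and this union has codimension one in general. In the same spirit, almost surely injective linear projections exist for $n>p$, with pointwise H\"older inverses \cite{bgs}. Lipschitz constraints on both maps were studied, for worst-case errors, in \cite{cdpw}. To our knowledge, the decay of \eqref{eq:risk} in the range $p\le n\le2p$ had not been determined.

Several of our tools are classical. Randomly shifted projections onto a skeleton go back to Federer and Fleming \cite{ff}. They explain why $\lfloor q\rfloor$ appears in the theory of Sobolev maps \cite{bethuel}, and dual skeleta are also standard in the study of Urysohn widths, see \cite{bb}. Adding corrections at geometrically spaced scales is the method of Assouad \cite{assouad}; see \cite{abn} for embeddings with bounded moments of the pairwise distortion. Pointwise Lipschitz inequalities and their truncation are taken from Haj\l asz \cite{hajlasz}. Matou\v sek \cite{matousek} used the van Kampen--Flores complexes to bound distortion from below. Lastly, a threshold at half the dimension also governs whether the Jacobian of a Sobolev homeomorphism can change sign \cite{hm,hv}.

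\subsection{Two sheets in one latent space: a motivating example}

Suppose that $p=n=3$, and that a first attempt at encoding sends two distant regions of $X$ onto the same cube. One remedy is to cut out one of the two sheets and move it elsewhere. The cut is a surface, and a $K$-Lipschitz encoder needs a layer of width about $1/K$ to cross it. The lost volume is of order $K^{-1}$.

Alternatively, we may leave both sheets where they are. We squeeze the first onto a thin neighborhood of the edges of a cubic lattice, and the second onto a thin neighborhood of the edges of the dual lattice. The two scaffolds are disjoint, so the decoder can tell the sheets apart. Moreover, the squeezing tears each sheet only along lines, and the lost volume is of order $K^{-2}$. In $\R^n$, the two scaffolds can have any dimension smaller than $n/2$, so the tears have codimension $\lceil n/2\rceil$.

The difficulty is that the sheets of a real data set meet, along folds and along singularities. Near such places the lattices must become finer and finer, and the decoder must stay Lipschitz across infinitely many scales. Proposition \ref{prop:bit} below does this.

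\section{Preliminaries}
\label{sec:prelim}

This section gathers the facts about tame sets, cubical skeleta and non-embeddable complexes that we need. The lemmas are proved in Appendix \ref{app:A}. We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

\subsection{Tame sets have finitely many sheets}

A point of a tame set can be recovered stably from $n$ Lipschitz features and one label taking finitely many values.

\begin{lemma}
\label{lem:sheets}
Let $X\subset\R^N$ be tame of dimension $p\le n$. There exist Lipschitz maps $\pi:X\to\R^n$ and $\gamma_1,\dots,\gamma_Q:\R^n\to\R^N$ such that every $x\in X$ satisfies $x=\gamma_\ell(\pi(x))$ for some $\ell$. If $n\ge2p+1$, one can take $Q=1$.
\end{lemma}

\subsection{Squeezing onto a cubical skeleton}
\label{subsec:squeeze}

Fix integers $1\le m\le d$. For $w\in\R^d$, let $r(w)\in[0,1]$ be the $m$th smallest of the numbers $\mathrm{dist}(w_i,2\Z)$, $i=1,\dots,d$. For $0<r\le1$ and $j\in\Z$, define the nondecreasing staircase functions
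\begin{align*}
\rho_r(u)&:=2j+\max\{-1,\min\{1,(u-2j)/r\}\} &&\text{if } |u-2j|\le1,\\
\rho_0(u)&:=2j+1 &&\text{if } 2j\le u<2j+2.
\end{align*}
Finally, for $\theta\in[0,1]$, set
\[
\rho(w):=\big(\rho_{r(w)}(w_1),\dots,\rho_{r(w)}(w_d)\big),\qquad S_\theta(w):=(1-\theta)w+\theta\rho(w).
\]
Here and below, an upper bound containing an infinite factor is understood to be void.

\begin{lemma}
\label{lem:squeeze}
For all $w,w'\in\R^d$, the following hold:
\begin{itemize}
\item[i)] $|\rho(w)-w|_\infty\le1$, and at least $d-m+1$ coordinates of $\rho(w)$ are odd integers;
\item[ii)] $|S_\theta(w)-S_\theta(w')|_\infty\le2|w-w'|_\infty/r(w)$ for $0\le\theta\le1$;
\item[iii)] $|S_\theta(w)-S_\theta(w')|_\infty\ge|w-w'|_\infty/4$ for $0\le\theta\le3/4$;
\item[iv)] if $\omega$ is uniform on $[0,2]^d$, then $r(w+\omega)\le u$ has probability at most $2^du^m$ for all $u\ge0$, and
\[
\expe_\omega\, r(w+\omega)^{-q}\le\frac{2^dm}{m-q}\qquad\text{for }0\le q<m.
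\]
\end{itemize}
\end{lemma}

\subsection{The van Kampen--Flores complexes}

For $k\ge1$, let $Y_k\subset\R^{2k+3}$ be the set of probability vectors with at most $k+1$ nonzero entries. This is the $k$-skeleton of the $(2k+2)$-simplex, and we give it the normalized $k$-dimensional volume. Points in disjoint faces are at distance at least $\delta_k:=\sqrt{2/(k+1)}$. A ball $B(y,t)$ of $Y_k$ with $t\le1$ has measure comparable to $t^k$.

The van Kampen--Flores theorem says that every continuous map $Y_k\to\R^{2k}$ identifies two points lying in disjoint faces \cite[Propositions 8 and 9]{gpptw}. By the triangle inequality, if $n\le2k$, the map $f:Y_k\to\R^n$ is continuous and $D:\R^n\to\R^{2k+3}$ is arbitrary, then
\begin{equation}
\label{eq:vkf}
|y-D(f(y))|\ge\delta_k/2\qquad\text{for some }y\in Y_k.
\end{equation}
We also need a Poincar\'e inequality, in which $\nabla$ denotes the derivative along the $k$-faces.

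\begin{lemma}
\label{lem:poincare}
There is $C=C(k)\ge1$ such that, for all Lipschitz $f:Y_k\to\R^n$ with $n\le2k$, all $y\in Y_k$ and all $0<t\le1/C$,
\[
t^{-2k}\int_{B(y,t)}\int_{B(y,t)}|f(a)-f(b)|\,da\,db\le Ct^{1-k}\int_{B(y,Ct)}|\nabla f|.
\]
\end{lemma}

\section{Stability versus latent dimension}
\label{sec:theory}

We first give an upper bound valid for all tame data. We then show that it is optimal and derive the latent dimension of contractive autoencoders. Last, we turn to individual manifolds. The longer proofs are collected in Section \ref{subsec:proofs}.

\subsection{An upper bound for every topology}

\begin{theorem}
\label{thm:upper}
Let $X\subset\R^N$ be tame of dimension $p\le n$, and let $m=\lceil n/2\rceil$. There are constants $C,\kappa$, depending only on $X$ and $n$, with the following property. For every Borel probability measure $\Prob$ on $X$, there exist a $1$-Lipschitz decoder $D$, a Borel map $\Phi:X\to[-C,C]^n$ with $D\circ\Phi=\mathrm{id}_X$, and a Borel function $g:X\to[1,+\infty]$ such that, for all $K\ge2$:
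\begin{itemize}
\item[i)] $\Prob(g>K)\le CK^{-m}(\log K)^\kappa$;
\item[ii)] there is a $K$-Lipschitz encoder $E_K$ that equals $\Phi$ on $\{g\le K\}$ and satisfies
\[
|E_K(y)-E_K(x)|\le g(x)|y-x|\qquad\text{for all }x\in X,\ y\in\R^N.
\]
\end{itemize}
In particular,
\begin{equation}
\label{eq:main}
\fail_0(n,K)\le CK^{-\lceil n/2\rceil}(\log K)^\kappa.
\end{equation}
\end{theorem}

Note that one decoder serves all values of $K$, and that $\Prob$ need not have a density. The proof removes the label of Lemma \ref{lem:sheets} one bit at a time, by means of the following result. It stores a bit $\beta$ inside a code $z\in\R^n$, with a prescribed margin $t$, without adding a coordinate.

\begin{proposition}
\label{prop:bit}
Let $m=\lceil n/2\rceil$. There are Borel maps $\Gamma$ and $W$ of $(z,t,\beta;\omega)\in\R^n\times[0,+\infty)\times\{0,1\}\times[0,2]^{2n}$, with values in $\R^n$ and $[1,+\infty]$ respectively, such that:
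\begin{itemize}
\item[i)] $|\Gamma(z,t,\beta;\omega)|_\infty\le10^6(|z|_\infty+t)$;
\item[ii)] whenever $|t-t'|\le|z-z'|_\infty$,
\[
\Delta\le|\Gamma(z,t,\beta;\omega)-\Gamma(z',t',\beta';\omega)|_\infty\le W(z,t,\beta;\omega)\,\Delta,
\]
where $\Delta=|z-z'|_\infty$ if $\beta=\beta'$, and $\Delta=\max\{|z-z'|_\infty,t,t'\}$ otherwise;
\item[iii)] if $\omega$ is uniform, then $\expe_\omega W(z,t,\beta;\omega)^q\le C_n(m-q)^{-2}$ for $0\le q<m$, with $C_n$ depending only on $n$.
\end{itemize}
\end{proposition}

\subsection{Optimality and the latent dimension of contractive autoencoders}

For $n\ge2p+1$, Lemma \ref{lem:sheets} gives $\fail_0(n,K)=0$ for large $K$. In all the remaining cases, the exponent in \eqref{eq:main} cannot be improved.

\begin{theorem}
\label{thm:lower}
Let $p\le n\le2p$ and $m=\lceil n/2\rceil$. Let $\Prob$ be the uniform distribution on the $p$-dimensional polyhedron $Y_m\times[0,1]^{p-m}$. There is $c>0$ such that, for all $K\ge1$ and $\delta\le\delta_m/4$,
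\[
\fail_\delta(n,K)\ge cK^{-\lceil n/2\rceil}.
\]
\end{theorem}

\begin{proof}
The error $x\mapsto|x-D(E(x))|$ is $(K+1)$-Lipschitz. Since $n\le2m$, we may apply \eqref{eq:vkf} to each slice $Y_m\times\{w\}$, using the first $2m+3$ components of $D$. Each slice thus contains a point where the error is at least $\delta_m/2$. The error exceeds $\delta_m/4$ on the open ball of radius $\delta_m/(4K+4)$ around that point, which has measure at least $cK^{-m}$ in the slice. Integrating over $w$ gives the result.
\end{proof}

We now replace the uniform bound on the encoder by a bound on average. Following \cite{ffmz}, we measure sensitivity through the local variation
\[
|\partial E|(x):=\limsup_{y\to x}\frac{|E(y)-E(x)|}{|y-x|},
\]
which is the operator norm of the Jacobian wherever $E$ is differentiable.

\begin{definition}
For $1<q<+\infty$, let $n_q(X,\Prob)$ be the least $n\ge1$ for which there exist Lipschitz encoders $E_j$ and $1$-Lipschitz decoders $D_j$, with latent dimension $n$, such that
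\[
\expe|x-D_j(E_j(x))|^2\to0\qquad\text{and}\qquad\sup_j\expe|\partial E_j|(x)^q<+\infty.
\]
\end{definition}

For $q=2$, the second quantity is the contractive penalty of \cite{rifai}, up to the equivalence of the operator and Frobenius norms. Below the dimension $n_2$, the reconstruction loss cannot vanish unless the penalty diverges.

\begin{theorem}
\label{thm:contractive}
For all $p\ge1$ and $1<q<+\infty$, the maximum of $n_q(X,\Prob)$ over all tame sets $X$ of dimension $p$ and all Borel probability measures $\Prob$ on $X$ equals
\[
\max\big\{p,\;2\min\{\lfloor q\rfloor,p\}+1\big\}.
\]
\end{theorem}

The formula interpolates between the value $p$ of the average-case theory and the value $2p+1$ of the worst-case theory. In particular, once $p\ge5$, a contractive autoencoder needs no latent variable beyond the intrinsic dimension, whatever the topology of the data. For $p=2,3,4$ it may need five latent variables in all.

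\subsection{The exponent of a given manifold}

Let $M\subset\R^N$ be a closed, connected, smooth submanifold of dimension $p$. Its own exponent is the smallest dimension in which the obstruction can be detected.

\begin{definition}
A \emph{witness} for $(M,n)$ consists of a finite polyhedron $Y$, a continuous map $\varphi:Y\to M$ and a number $\delta_0>0$ with the following property: for every continuous $f:Y\to\R^n$ there are $y,y'\in Y$ such that $f(y)=f(y')$ and $|\varphi(y)-\varphi(y')|\ge\delta_0$. We let $\tau(M,n)$ be the least $k\le p$ for which there is a witness with $\dim Y=k$, and $\tau(M,n)=+\infty$ if there is none.
\end{definition}

Since every $k$-dimensional polyhedron embeds in $\R^{2k+1}$, we always have $\tau(M,n)\ge\lceil n/2\rceil$.

\begin{theorem}
\label{thm:manifold}
Let $\Prob$ have a density on $M$ that is bounded below by a positive constant. Let $n\ge1$ and $\tau=\tau(M,n)$.
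\begin{itemize}
\item[i)] If $\tau<+\infty$, then for every sufficiently small $\delta>0$ there are $c,C>0$ such that
\[
cK^{-\tau}\le\fail_\delta(n,K)\le CK^{-\tau}\qquad\text{for all }K\ge1.
\]
If $\tau=+\infty$, then for every $\delta>0$ one has $\fail_\delta(n,K)=0$ for large $K$.
\item[ii)] If $H_{\lceil p/2\rceil}(M;\Z_2)\ne0$, then $\tau(M,p)=\lceil p/2\rceil$. Consequently, for all $K\ge2$,
\[
cK^{-\lceil p/2\rceil}\le\risk(p,K)\le CK^{-\lceil p/2\rceil}(\log K)^\kappa.
\]
\end{itemize}
\end{theorem}

\subsection{Proofs of Proposition \ref{prop:bit} and Theorems \ref{thm:upper}, \ref{thm:contractive} and \ref{thm:manifold}}
\label{subsec:proofs}

\subsubsection*{Proof of Proposition \ref{prop:bit}}

We use Section \ref{subsec:squeeze} with $d=n$. Let $v(w):=\rho(w)-w$ and $\one:=(1,\dots,1)$. The map $\Gamma$ consists of two passes, each of which acts on a family of scales.

\medskip\noindent\emph{One pass.} Fix $a>0$, $\eta>0$ and $\xi\in\R^n$. For $t>0$, let $b$ be the element of $a\cdot16^\Z$ with $b\le t<16b$, and put
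\[
s(t):=\eta b,\qquad\theta(t):=\min\{3/4,\;t/b-1,\;16-t/b\}.
\]
Define
\[
T^{a,\eta}_\xi(z,t):=z+\theta s\,v(z/s+\xi)=s\big(S_\theta(z/s+\xi)-\xi\big),\qquad \hat r(z,t):=r(z/s+\xi).
\]
For $t=0$, set $T^{a,\eta}_\xi(z,0):=z$ and $\hat r(z,0):=1$. Dropping the superscripts, we claim that
\begin{gather}
|T_\xi(z,t)-z|_\infty\le\eta t,\label{eq:move}\\
\frac{|z-z'|_\infty}{4}-\eta|t-t'|\le|T_\xi(z,t)-T_\xi(z',t')|_\infty\le\frac{2|z-z'|_\infty}{\hat r(z,t)}+\eta|t-t'|,\label{eq:bilip}\\
|T_\xi(z,t)-T_{\xi+\one}(z',t')|_\infty\ge\eta b/2\qquad\text{if } t,t'\in[2b,15b]\text{ with }b\in a\cdot16^\Z.\label{eq:apart}
\end{gather}

The amplitude $\theta s=\eta\min\{3b/4,\,t-b,\,16b-t\}$, extended by zero at $t=0$, is an $\eta$-Lipschitz function of $t$ that vanishes on $a\cdot16^\Z$. As $|v|_\infty\le1$, this gives \eqref{eq:move}.

If $t$ and $t'$ share the same $b$, then $|T_\xi(z',t)-T_\xi(z',t')|_\infty\le\eta|t-t'|$, and \eqref{eq:bilip} follows from (ii) and (iii) of Lemma \ref{lem:squeeze}. Otherwise, the amplitude vanishes somewhere in the closed interval between $t$ and $t'$. The two displacements then add up to at most $\eta|t-t'|$, and \eqref{eq:bilip} holds again.

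In the situation of \eqref{eq:apart}, both points have $\theta=3/4$ and $s=\eta b$. By Lemma \ref{lem:squeeze}(i), at least $n-m+1$ coordinates of $T_\xi(z,t)/s+\xi$ lie within $1/4$ of an odd integer. Likewise, at least $n-m+1$ coordinates of $T_{\xi+\one}(z',t')/s+\xi$ lie within $1/4$ of an even integer. Our choice of $m$ gives $2(n-m+1)>n$, so some index belongs to both groups. This proves \eqref{eq:apart}.

\medskip\noindent\emph{Two passes.} Write $\omega=(\omega_1,\omega_2)$ with $\omega_i\in[0,2]^n$. Let $\eta_1=10^{-2}$, $\eta_2=10^{-4}$, and
\[
F(z,t,\beta):=T^{4,\eta_2}_{\omega_2+\beta\one}\Big(T^{1,\eta_1}_{\omega_1+\beta\one}(z,t),\;t\Big).
\]
Let $r_1,r_2\in[0,1]$ be the values of $\hat r$ met in the inner and in the outer pass. We set
\[
\Gamma:=10^6F,\qquad W:=\frac{5\cdot10^6}{r_1r_2}.
\]
Property (i) follows from \eqref{eq:move}. Property (iii) follows from Lemma \ref{lem:squeeze}(iv), by integrating first over $\omega_2$ and then over $\omega_1$.

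To prove (ii), put $\zeta:=|z-z'|_\infty\ge|t-t'|$ and $A:=|F(z,t,\beta)-F(z',t',\beta')|_\infty$. We must show that $10^{-6}\Delta\le A\le5\Delta/(r_1r_2)$. If $\beta=\beta'$, two applications of \eqref{eq:bilip} give
\[
\frac{\zeta}{20}\le\Big(\tfrac14\big(\tfrac14-\eta_1\big)-\eta_2\Big)\zeta\le A\le\Big(\frac2{r_2}\Big(\frac2{r_1}+\eta_1\Big)+\eta_2\Big)\zeta\le\frac{5\zeta}{r_1r_2}.
\]
Assume now that $\beta\ne\beta'$, and let $h:=\max\{t,t'\}$. By \eqref{eq:move} we have $|A-\zeta|\le0.03h$, so $A\le2\Delta$. If $\zeta\ge h/10$, the same inequality gives $A\ge0.7\zeta\ge0.07\Delta$.

It remains to treat $\zeta<h/10$. Then $\Delta=h$ and $t,t'\in[0.9h,h]$. Choose $b\in4^\Z$ with $3b\le h<12b$, so that $t,t'\in[2b,15b]$. If $b\in16^\Z$, then \eqref{eq:apart} applies to the inner pass, while the outer pass moves each point by at most $\eta_2h$. Hence
\[
A\ge\eta_1h/24-2\eta_2h\ge10^{-6}h.
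\]
Otherwise $b\in4\cdot16^\Z$, and \eqref{eq:apart} applies to the outer pass, giving $A\ge\eta_2h/24\ge10^{-6}h$. \qed

\subsubsection*{Proof of Theorem \ref{thm:upper}}

Take $\pi,\gamma_1,\dots,\gamma_Q$ from Lemma \ref{lem:sheets}. Let $\Lambda\ge1$ bound their Lipschitz constants when $\R^n$ carries the maximum norm. Let $\ell(x)$ be the least $\ell$ with $x=\gamma_\ell(\pi(x))$; this is a Borel function. List the nonempty proper subsets of $\{1,\dots,Q\}$ as $I_1,\dots,I_J$. Set $\beta_j(x):=1$ if $\ell(x)\in I_j$, $\beta_j(x):=0$ otherwise, and
\[
t_j(x):=\min_{\ell\in I_j,\;\ell'\notin I_j}|\gamma_\ell(\pi(x))-\gamma_{\ell'}(\pi(x))|.
\]
Given $\omega^1,\dots,\omega^J\in[0,2]^{2n}$, start from $\Phi_0:=2\Lambda\pi$ and $G_0:=2\Lambda^2$, and define recursively
\begin{align*}
\Phi_j(x)&:=\Gamma\big(\Phi_{j-1}(x),t_j(x),\beta_j(x);\omega^j\big),\\
G_j(x)&:=W\big(\Phi_{j-1}(x),t_j(x),\beta_j(x);\omega^j\big)\,G_{j-1}(x).
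\end{align*}
These maps are jointly Borel in $x$ and in the shifts $\omega^j$. By Proposition \ref{prop:bit}(i), $\Phi_J$ is bounded by a constant that depends only on $X$ and $n$. Finally, let
\[
\Phi:=(Q+1)\Phi_J,\qquad G:=(Q+1)G_J,\qquad g:=\sqrt n\,G.
\]
The argument has four steps.

\medskip\noindent\textbf{Claim 1.} For all $x,x'\in X$, if $\beta_j(x)\ne\beta_j(x')$ then $t_j(x)\le G_0|x-x'|$. Moreover, with $\max\emptyset:=0$,
\begin{equation}
\label{eq:recover}
|x-x'|\le\Lambda|\pi(x)-\pi(x')|_\infty+Q\max\{t_j(x):\beta_j(x)\ne\beta_j(x')\}.
\end{equation}

\noindent\textbf{Claim 2.} For all shifts and all $x,x'\in X$, one has $|x-x'|\le|\Phi(x)-\Phi(x')|_\infty\le G(x)|x-x'|$.

\medskip\noindent\textbf{Claim 3.} The shifts can be chosen so that statement (i) holds, with $\kappa=2J+1$.

\medskip\noindent\textbf{Claim 4.} Statement (ii) holds.

\medskip
By Claim 2, $\Phi$ is injective, and its inverse is $1$-Lipschitz for the Euclidean norms. Kirszbraun's theorem extends that inverse to the required decoder $D$. Since $D(E_K(x))=x$ on $\{g\le K\}$, the four claims imply the theorem.

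\medskip\noindent\emph{Proof of Claim 1.} Let $u:=|x-\gamma_{\ell(x')}(\pi(x))|$. Since $x'=\gamma_{\ell(x')}(\pi(x'))$,
\begin{equation}
\label{eq:u}
\big|\,u-|x-x'|\,\big|\le\Lambda|\pi(x)-\pi(x')|_\infty\le\Lambda^2|x-x'|.
\end{equation}
If $\beta_j(x)\ne\beta_j(x')$, then exactly one of $\ell(x),\ell(x')$ belongs to $I_j$. Therefore $t_j(x)\le u\le2\Lambda^2|x-x'|$.

If $u=0$, then \eqref{eq:recover} follows from \eqref{eq:u}. If $u>0$, consider the $Q$ numbers $u_\ell:=|x-\gamma_\ell(\pi(x))|$. They include $0$ and $u$, so some open interval $(a,a+u/Q)\subset(0,u)$ contains none of them. The set $\{\ell:u_\ell\le a\}$ contains $\ell(x)$ and omits $\ell(x')$. It is thus some $I_j$ with $\beta_j(x)\ne\beta_j(x')$, and $t_j(x)\ge u/Q$ by the triangle inequality. Together with \eqref{eq:u}, this gives \eqref{eq:recover}. \qed

\medskip\noindent\emph{Proof of Claim 2.} Write $\zeta_j:=|\Phi_j(x)-\Phi_j(x')|_\infty$. We show by induction that
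\[
\zeta_0\le\zeta_1\le\dots\le\zeta_j\le G_j(x)|x-x'|.
\]
This is clear for $j=0$. If it holds for $j-1$, then
\[
|t_j(x)-t_j(x')|\le2\Lambda|\pi(x)-\pi(x')|_\infty=\zeta_0\le\zeta_{j-1},
\]
so Proposition \ref{prop:bit}(ii) applies. The corresponding $\Delta$ is at least $\zeta_{j-1}$. It is at most $G_{j-1}(x)|x-x'|$, by the induction hypothesis, by Claim 1 applied to both $(x,x')$ and $(x',x)$, and because $G_{j-1}\ge G_0$. This completes the induction.

The same step shows that $\zeta_J\ge\zeta_j\ge t_j(x)$ whenever $\beta_j(x)\ne\beta_j(x')$. Then \eqref{eq:recover} yields $|x-x'|\le(Q+1/2)\zeta_J$, and the claim follows. \qed

\medskip\noindent\emph{Proof of Claim 3.} Let the shifts be independent and uniform. For fixed $x$, both $\Phi_{j-1}(x)$ and $G_{j-1}(x)$ depend only on $\omega^1,\dots,\omega^{j-1}$. Integrating over $\omega^J,\dots,\omega^1$ in turn and using Proposition \ref{prop:bit}(iii), we obtain
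\[
\expe_\omega\,g(x)^q\le C(m-q)^{-2J}\qquad\text{for }0\le q<m,
\]
with $C$ depending only on $X$ and $n$. Consider the increasing function
\[
\Theta(u):=\int_0^m(m-q)^{2J}u^q\,dq.
\]
By Tonelli's theorem, $\expe_\omega\int\Theta(g)\,d\Prob\le mC$. We may therefore fix shifts for which $\int\Theta(g)\,d\Prob\le mC$. For $K\ge e$, restricting the integral that defines $\Theta$ to $m-q\le1/\log K$ gives
\[
\Theta(K)\ge\frac{K^m}{e(2J+1)(\log K)^{2J+1}}.
\]
Markov's inequality now proves (i) for $K\ge e$. The range $2\le K<e$ is covered by enlarging $C$. \qed

\medskip\noindent\emph{Proof of Claim 4.} Let $X_K:=\{g\le K\}$. If this set is empty, take $E_K\equiv0$. Otherwise, define the $i$th component of $E_K$ by
\[
E_K^{(i)}(y):=\inf_{x'\in X_K}\big(\Phi^{(i)}(x')+G(x')|y-x'|\big).
\]
Each component is finite and $(K/\sqrt n)$-Lipschitz, so $E_K$ is $K$-Lipschitz. For $x,x'\in X_K$, Claim 2 and the triangle inequality give
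\[
\Phi^{(i)}(x)-\Phi^{(i)}(x')\le\min\{G(x),G(x')\}\,|x-x'|\le G(x)|y-x|+G(x')|y-x'|.
\]
Hence $E_K^{(i)}(y)\ge\Phi^{(i)}(x)-G(x)|y-x|$. The choice $x'=x$ gives $E_K^{(i)}(y)\le\Phi^{(i)}(x)+G(x)|y-x|$. Thus $E_K(x)=\Phi(x)$, and the inequality in (ii) holds at $x$. At the points of $X\setminus X_K$ it holds because $g>K$. \qed

\subsubsection*{Proof of Theorem \ref{thm:contractive}}

Let $k:=\min\{\lfloor q\rfloor,p\}\ge1$ and $n^*:=\max\{p,2k+1\}$.

\medskip\noindent\emph{The dimension $n^*$ suffices.} If $k=p$, Lemma \ref{lem:sheets} and Kirszbraun's theorem provide, after rescaling, an exact Lipschitz autoencoder. Otherwise, $n^*\ge p$ and $\lceil n^*/2\rceil\ge\lfloor q\rfloor+1>q$. The function $g$ of Theorem \ref{thm:upper} then satisfies $\expe\,g^q<+\infty$. Moreover, $|\partial E_K|\le g$ on $X$. After composing $D$ with the projection onto the convex hull of $X$, the mean squared error of $(E_K,D)$ tends to zero.

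\medskip
For the converse, let $\Prob$ be uniform on $X=Y_k\times[0,1]^{p-k}$. Let $(E_j,D_j)$ be as in the definition of $n_q$, with latent dimension $n$.

\medskip\noindent\emph{One has $n\ge p$.} Let $U$ be the product of a $k$-face with $[0,1]^{p-k}$. By the Poincar\'e inequality on the convex set $U$ and Markov's inequality, there are balls $B_j\subset\R^n$ of a fixed radius with $\Prob(E_j(x)\in B_j)\ge\Prob(U)/2$. For $\varepsilon\le1$, the set $D_j(B_j)$ is covered by $C\varepsilon^{-n}$ balls of radius $\varepsilon$, so its $\varepsilon$-neighborhood has probability at most $C'\varepsilon^{p-n}$. If $n<p$, we can fix $\varepsilon$ so that this is below $\Prob(U)/4$. The mean squared error is then at least $\varepsilon^2\Prob(U)/4$ for all $j$, a contradiction.

\medskip\noindent\emph{One has $n\ge2k+1$.} Suppose that $n\le2k$, and let $\bar D_j$ consist of the first $2k+3$ components of $D_j$. By Fubini's theorem and Markov's inequality, there are points $w_j\in[0,1]^{p-k}$ such that $f_j:=E_j(\cdot,w_j)$ satisfies
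\[
\varepsilon_j:=\int_{Y_k}|y-\bar D_j(f_j(y))|\,dy\to0,\qquad\sup_j\int_{Y_k}|\nabla f_j|^q<+\infty.
\]
Since $q>1$, we may assume that $|\nabla f_j|$ converges weakly in $L^q(Y_k)$ to some $u\ge0$. Since $q\ge k$, we have $u\in L^k(Y_k)$.

Fix a small $t>0$. Let $f_j^t(y)$ be the mean of $f_j(y')$ with weight proportional to $\max\{t-|y-y'|,0\}$. The normalized weight is at most $Ct^{-k}$, and $f_j^t$ is continuous. By \eqref{eq:vkf}, there is $y_j\in Y_k$ such that, for every $y'\in B(y_j,t)$,
\[
\frac{\delta_k}{2}\le|y_j-\bar D_j(f_j^t(y_j))|\le t+|y'-\bar D_j(f_j(y'))|+|f_j(y')-f_j^t(y_j)|.
\]
Averaging over $y'$ and using Lemma \ref{lem:poincare}, we get
\[
\frac{\delta_k}{2}\le t+Ct^{-k}\varepsilon_j+Ct^{1-k}\int_{B(y_j,Ct)}|\nabla f_j|,
\]
with $C=C(k)$. Along a subsequence, $y_j$ converges to some $y$, and eventually $B(y_j,Ct)\subset B(y,2Ct)$. Weak convergence and H\"older's inequality give
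\[
\frac{\delta_k}{2}\le t+Ct^{1-k}\int_{B(y,2Ct)}u\le t+C'\Big(\int_{B(y,2Ct)}u^k\Big)^{1/k}.
\]
By absolute continuity of the integral, the right-hand side tends to zero with $t$, uniformly in $y$. This is a contradiction. \qed

\subsubsection*{Proof of Theorem \ref{thm:manifold}}

Let $\Pi$ be the nearest-point projection onto $M$. On a small closed tubular neighborhood of $M$ it is Lipschitz, and the preimage of a Borel set $A\subset M$ has Lebesgue measure at most $C\,\mathrm{vol}(A)$.

\medskip\noindent\emph{Lower bound in (i).} Let $(Y,\varphi,\delta_0)$ be a witness of dimension $\tau$. Fix a small $\varepsilon\le\delta_0/16$ and a Lipschitz map $\tilde\varphi:Y\to\R^N$ within $\varepsilon$ of $\varphi$. For $|w|\le\varepsilon$, the maps $\varphi_w:=\Pi(\tilde\varphi+w)$ are uniformly Lipschitz and lie within $4\varepsilon$ of $\varphi$. If $w$ is uniform in the ball of radius $\varepsilon$, then for each $y$ the law of $\varphi_w(y)$ is bounded by $C\,\Prob$.

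Let $\lambda$ be the sum of the normalized volumes of all the simplices of $Y$. Every ball of radius $t\le1$ has $\lambda$-measure at least $ct^\tau$. Given $(E,D)$, let $A\subset M$ be the set where the error exceeds $\delta_0/8$. For every $w$, the witness property applied to $E\circ\varphi_w$ gives two points of $\varphi_w(Y)$ that have the same code and are at distance at least $\delta_0/2$. One of them has error at least $\delta_0/4$. As the error is $(K+1)$-Lipschitz, $\lambda(\varphi_w^{-1}(A))\ge cK^{-\tau}$. Averaging over $w$ yields $\Prob(A)\ge c'K^{-\tau}$. This is the lower bound for all $\delta\le\delta_0/8$.

\medskip\noindent\emph{Upper bound in (i).} We start with an observation. Let $Y\subset\R^N$ be compact, and suppose that some continuous $f:Y\to\R^n$ identifies only points at distance less than $\delta/2$. Then there are a Lipschitz map $\tilde f:Y\to\R^n$ and a $1$-Lipschitz decoder $D$ such that
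\begin{equation}
\label{eq:coarse}
|y-D(\tilde f(y))|\le\delta/2\qquad\text{for all }y\in Y.
\end{equation}
Indeed, by compactness and uniform approximation, there are a Lipschitz $\tilde f$ and $a>0$ such that $|\tilde f(y)-\tilde f(y')|<a$ implies $|y-y'|<\delta/2$. Choose finitely many $y_i\in Y$ whose images are $a/2$-dense in $\tilde f(Y)$, and set
\[
\psi_i(z):=\max\{a-|z-\tilde f(y_i)|,0\},\qquad D(z):=\frac{\sum_i\psi_i(z)y_i}{\max\{a/2,\sum_i\psi_i(z)\}}.
\]
Then $D$ is Lipschitz, and $D(\tilde f(y))$ is a convex combination of points within $\delta/2$ of $y$. Rescaling the latent space makes $D$ $1$-Lipschitz.

If $\tau=+\infty$, the observation applies to $Y=M$ and concludes the argument. Otherwise, we use Lemma \ref{lem:squeeze} with $d=N$ and $m=\tau$. For $s>0$ and $\omega\in[0,2]^N$, let $P_\omega(x):=s\rho(x/s+\omega)$. This point lies within $3s\sqrt N$ of $x$, on a $(\tau-1)$-face of the grid with vertices $s(2\Z+1)^N$. Let $Y$ be the union of the $(\tau-1)$-faces that come within $3s\sqrt N$ of $M$. Choose $s$ so small that $5s\sqrt N\le\delta/8$ and that $\Pi$ is defined on $Y$. Then $|\Pi(y)-y|\le\delta/8$ on $Y$.

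By minimality of $\tau$, the triple $(Y,\Pi,\delta/4)$ is not a witness. Hence the observation applies to $Y$, and it gives $\tilde f$ and $D$ independent of $\omega$ and $K$. By Lemma \ref{lem:squeeze}(ii), there is $C_0$ such that $\tilde f\circ P_\omega$ is $K$-Lipschitz on
\[
M_\omega:=\{x\in M:\ r(x/s+\omega)>C_0/K\}.
\]
Extend it from $M_\omega$ to a $K$-Lipschitz encoder. By \eqref{eq:coarse}, the error on $M_\omega$ is at most $\delta/2+\delta/8$. By Lemma \ref{lem:squeeze}(iv) and Fubini's theorem, some $\omega$ satisfies $\Prob(M\setminus M_\omega)\le2^N(C_0/K)^\tau$.

\medskip\noindent\emph{Statement (ii).} Proposition \ref{prop:witness} in Appendix \ref{app:B} provides a witness of dimension $\lceil p/2\rceil$. The bounds on $\risk(p,K)$ then follow from (i), \eqref{eq:compare} and \eqref{eq:main}. \qed

\section{Case studies}
\label{sec:cases}

Spheres, tori and $SO(3)$ are among the examples on which Batson et al.\ trained autoencoders. We now compute their optimal rates, taking $n=p$ and the uniform distribution.

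\subsection{Spheres}

By the Borsuk--Ulam theorem, the identity of $S^p$ is a witness, so $\tau(S^p,p)\le p$. Conversely, take as decoder the exponential map at the south pole, which is $1$-Lipschitz. Its inverse is $K$-Lipschitz outside a cap of radius $C/K$ around the north pole, so $\fail_0(p,K)\le C'K^{-p}$. By Theorem \ref{thm:manifold}(i) and \eqref{eq:compare}, it follows that $\tau(S^p,p)=p$ and that $\risk(p,K)$ is of exact order $K^{-p}$. This is consistent with \cite{batson}, where trained networks concentrate their large losses near a single point of the sphere.

\subsection{Tori, projective spaces and rotations}

The torus $T^p$ and the projective space $\R P^p$ have nonzero mod 2 homology in every degree up to $p$. For both, Theorem \ref{thm:manifold}(ii) gives
\[
\risk(p,K)=K^{-\lceil p/2\rceil+o(1)}.
\]
The same exponent holds, without logarithms, for the rate of false alarms at a small fixed threshold. In particular, $SO(3)\cong\R P^3$ has exponent $2$, while $S^3$ has exponent $3$, although the two are locally isometric. Among closed connected surfaces, the sphere has exponent $2$ and all the others have exponent $1$.

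The usual encoding of $T^p$ by $p$ angles jumps across hypersurfaces, and its Lipschitz truncation fails with probability of order $K^{-1}$. For every $p\ge3$, these natural coordinates are therefore not optimal.

\section{Conclusions}

We have determined how fast the error caused by topology decays with the Lipschitz constant of an autoencoder. For tame data of dimension $p$ and latent dimension $p\le n\le2p$, the worst-case exponent is $\lceil n/2\rceil$. It is achieved by following the approach of \cite{ffmz}, with a Lipschitz decoder and a measurable right inverse, once the sheets of the data set are interleaved at all scales. The same construction, together with a matching obstruction, gives the exact latent dimension under a Jacobian penalty of any order $q>1$.

Two finer questions remain open. We do not know whether the logarithmic factor in \eqref{eq:main} is needed; its power, like our constants, grows quickly with the number of sheets. Also, for a manifold with $\tau(M,n)>\lceil n/2\rceil$, we have identified the exponent at every small fixed tolerance, but in general we only place that of the mean squared error between these two numbers. Finally, all our results concern what an autoencoder can represent. Whether training finds such encoders is a separate problem.

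\appendix

\section{Technical proofs for Section \ref{sec:prelim}}
\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:sheets}]
It suffices to find a Lipschitz map $\pi:X\to\R^n$ and a finite cover of $X$ by sets on which $\pi$ is bi-Lipschitz. The maps $\gamma_\ell$ are then Lipschitz extensions of the partial inverses. This property is invariant under bi-Lipschitz homeomorphisms, so we may assume that $X\subset\R^N$ is subanalytic. We argue by induction on $N$, the case $N\le n$ being trivial.

If $N>n$, then $X$ is closed and has empty interior. We use Valette's regular vector theorem \cite[Proposition 3.13]{valette}, in the form stated in \cite[Theorem 2.3]{czapla}: there is a globally subanalytic bi-Lipschitz homeomorphism $h$ of $\R^N$ such that $h(X)$ is contained in the union of the graphs of finitely many Lipschitz functions $\R^{N-1}\to\R$. The projection onto $\R^{N-1}$ is bi-Lipschitz on each graph. It sends $h(X)$ onto a compact subanalytic set of dimension $p$, to which the induction hypothesis applies. Composing the maps and intersecting the covers proves the first statement.

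The second statement is known, see \cite{bfj} for semialgebraic sets, and we recall the argument. The closure of the set of directions $(x-x')/|x-x'|$, with $x\ne x'$ in $X$, is subanalytic of dimension at most $2p$. If $N>2p+1$, it misses some unit vector, and the orthogonal projection along that vector is bi-Lipschitz on $X$. We repeat this step until the ambient dimension is $2p+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:squeeze}]
Let $e(u):=\mathrm{dist}(u,2\Z)$, $r:=r(w)$ and $r':=r(w')$. Order statistics are $1$-Lipschitz for the maximum norm, and hence so is $r(\cdot)$.

(i) The value $\rho_r(u)$ lies between $u$ and an odd integer nearest to $u$. It equals that integer when $e(u)\ge r$, which is the case for at least $d-m+1$ coordinates of $w$.

(ii) Assume $r>0$. The function $\rho_r$ is $(1/r)$-Lipschitz. Moreover, $|\rho_r(u)-\rho_{r'}(u)|\le|r-r'|/r$. For $r'>0$, this follows from
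\[
\big|\min\{a/r,1\}-\min\{a/r',1\}\big|\le\frac{|r-r'|}{\max\{r,r'\}}\qquad(a\ge0).
\]
For $r'=0$, it says that the difference is at most $1$, which is clear. Thus $|\rho(w)-\rho(w')|_\infty\le2|w-w'|_\infty/r$. The identity map obeys the same bound, and therefore so does $S_\theta$.

(iii) Let $y:=S_\theta(w)$ and $y':=S_\theta(w')$. We have
\[
e(y_i)=(1-\theta)e(w_i)+\theta\min\{e(w_i)/r,1\},
\]
where the minimum is read as $1$ if $r=0$. The right-hand side is an increasing function of $e(w_i)$, so $r(y)=(1-\theta)r+\theta$. The same holds for $y'$, whence
\begin{equation}
\label{eq:rr}
|r-r'|\le4|y-y'|_\infty.
\end{equation}
Fix $i$ and assume, by symmetry, that $w_i'\ge w_i$. If $\rho_{r'}(w_i')\ge\rho_r(w_i)$, then $y_i'-y_i\ge(w_i'-w_i)/4$. Otherwise, choose a number $2j+a$, with $j\in\Z$ and $|a|<1$, such that $\rho_{r'}(w_i')<2j+a<\rho_r(w_i)$. By the definition of the staircases, also when $r$ or $r'$ vanishes, this implies $w_i'\le2j+r'a$ and $w_i\ge2j+ra$. Hence $w_i'-w_i\le|r-r'|$, and \eqref{eq:rr} concludes the argument.

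(iv) The numbers $e(w_i+\omega_i)$ are independent and uniform on $[0,1]$. A union bound over the sets of $m$ indices gives the first statement. For $0<q<m$, integrating the tail gives
\[
\expe_\omega\,r(w+\omega)^{-q}\le1+2^d\int_1^{+\infty}u^{-m/q}\,du=1+\frac{2^dq}{m-q}\le\frac{2^dm}{m-q}.
\]
The case $q=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
All constants depend only on $k$. Obtain $y^*\in Y_k$ from $y$ by setting to zero the entries that do not exceed $t$ and renormalizing. For small $t$ this is well defined, and $|y-y^*|\le C_0t$. Every $k$-face that meets $B(y,t)$ contains $y^*$. Hence $B(y,t)$ is covered by the sets $U_\sigma:=\sigma\cap B(y^*,(C_0+1)t)$, where $\sigma$ ranges over the $k$-faces containing $y^*$.

Each $U_\sigma$ is convex, has diameter at most $Ct$, and contains the image of $\sigma$ under the homothety with center $y^*$ and ratio $t/2$. Let $f_\sigma$ be the mean of $f$ on $U_\sigma$. The usual Poincar\'e and trace inequalities hold on these convex sets with uniform constants after rescaling, so
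\[
t^{-k}\int_{U_\sigma}|f-f_\sigma|+t^{1-k}\int_{\partial U_\sigma}|f-f_\sigma|\le Ct^{1-k}\int_{U_\sigma}|\nabla f|.
\]
If two of these faces $\sigma,\sigma'$ share a $(k-1)$-face, then $\partial U_\sigma\cap\partial U_{\sigma'}$ has $(k-1)$-dimensional measure at least $ct^{k-1}$. It follows that
\[
|f_\sigma-f_{\sigma'}|\le Ct^{1-k}\int_{U_\sigma\cup U_{\sigma'}}|\nabla f|.
\]
Any two $k$-faces containing $y^*$ are joined by at most $k$ such steps, exchanging one vertex at a time and keeping the common ones. The triangle inequality now gives the statement.
\end{proof}

\section{Complementary results for Section \ref{sec:theory}}
\label{app:B}

All chains and homology groups in this appendix have coefficients in $\Z_2$. We use the following homological form of the van Kampen--Flores theorem, due to Goaoc, Pat\'ak, Pat\'akov\'a, Tancer and Wagner \cite[Corollary 13]{gpptw}:
\begin{quote}
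\emph{If a chain map from the simplicial chains of $Y_k$ to the singular chains of $\R^{2k}$ sends each vertex to a point, then there are two disjoint faces whose image chains have intersecting supports.}
\end{quote}
The plan is to draw $Y_k$ with a single crossing, and to remove that crossing by means of the homology of $M$. For $k=1$, this is the familiar drawing of the complete graph on five vertices on a surface other than the sphere. See \cite{pt} for the general theory of such drawings in $2k$-manifolds.

\begin{lemma}
\label{lem:crossing}
There is an affine map $Y_k\to\R^{2k}$ that identifies exactly one pair of distinct points. These lie in the interiors of two disjoint $k$-faces.
\end{lemma}

\begin{proof}
Let $L\subset\R^{2k+3}$ be the plane formed by the vectors
\[
\Big((a+bi)_{i=-k}^{k},\;-(k+\tfrac12)a+(k+1)^2b,\;-(k+\tfrac12)a-(k+1)^2b\Big),\qquad a,b\in\R.
\]
Their entries sum to zero. The quotient by $L$ maps the affine hull of $Y_k$ onto an affine space of dimension $2k$.

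Suppose that $y\ne y'$ have the same image. Then $y-y'\in L$ has at most $k+1$ entries of each sign. Its first $2k+1$ entries cannot all be positive or all be negative, so $|a|\le k|b|$, and in particular $b\ne0$. The last two entries are therefore nonzero and of opposite signs. The first $2k+1$ entries must then include at most $k$ of each sign, which forces $a=0$.

Thus $y-y'$ is a multiple of a fixed vector with $k+1$ positive and $k+1$ negative entries. It follows that $y$ and $y'$ are, in some order, the normalized positive and negative parts of that vector. Conversely, these two points do have the same image.
\end{proof}

\begin{proposition}
\label{prop:witness}
Let $M$ be a closed connected smooth submanifold of dimension $p$, and let $k=\lceil p/2\rceil$. If $H_k(M)\ne0$, then $(M,p)$ has a witness of dimension $k$.
\end{proposition}

\begin{proof}
Assume first that $p=2k$. Fix a smooth triangulation of $M$. Among the simplicial $k$-cycles that are not boundaries, let $Z$ have the fewest simplices; we denote its support by $Z$ as well. If $Z'$ were a nonzero proper subcycle, then $Z'$ and $Z+Z'$ would both be boundaries, which is impossible. Hence $H_k(Z)\to H_k(M)$ is injective, and $H^k(M)\to H^k(Z)$ is surjective. By Poincar\'e--Lefschetz duality, $H_k(M)\to H_k(M,M\setminus Z)$ is surjective. The exact sequence of the pair then shows that
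\begin{equation}
\label{eq:inj}
H_{k-1}(M\setminus Z)\to H_{k-1}(M)\quad\text{is injective.}
\end{equation}

Take a chart around an interior point of a $k$-simplex of $Z$, in which $Z$ appears as $\R^k\times\{0\}\subset\R^k\times\R^k$. Let $U$ be the closed unit ball of the chart, and put $\Sigma_1:=S^{k-1}\times\{0\}$ and $\Sigma_2:=\{0\}\times S^{k-1}$. Any fundamental cycle of $\Sigma_1$ bounds a chain $c_1$ in $Z\setminus\mathrm{int}\,U$. By \eqref{eq:inj}, any fundamental cycle of $\Sigma_2$ bounds a chain $c_2$ in $M\setminus Z$. Retracting $U\setminus Z$ radially onto $\partial U\setminus Z$, we may assume that $c_2$ also avoids $\mathrm{int}\,U$.

Now take the map of Lemma \ref{lem:crossing}, and let $\sigma_1,\sigma_2$ be the two crossing faces. Their images meet at a single interior point, so they span complementary planes. After an affine change of coordinates, the preimage of the unit ball consists of two discs $O_i\subset\mathrm{int}\,\sigma_i$, mapped onto the two coordinate discs. Composing with the inversion $x\mapsto x/|x|^2$, we obtain an embedding
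\[
\iota:Y_k\setminus(\mathrm{int}\,O_1\cup\mathrm{int}\,O_2)\to U.
\]
It sends $\partial O_i$ onto $\Sigma_i$, and all other points into $\mathrm{int}\,U$.

Triangulate $Y_k$ so that its faces and the discs $O_i$ are subcomplexes, and choose $c_1,c_2$ for the resulting cycles $\iota(\partial O_1),\iota(\partial O_2)$. Send $\sigma_i$ to the chain $\iota(\sigma_i\setminus\mathrm{int}\,O_i)+c_i$, and every other face $\sigma$ to $\iota(\sigma)$. This defines a chain map into $M$. The chains $c_1$ and $c_2$ have disjoint supports, and $c_i$ meets the image of $\iota$ only in $\Sigma_i$. Therefore disjoint faces are sent to chains whose supports are disjoint, and hence at distance at least some $\delta_0>0$.

The finitely many singular simplices involved, together with their faces, form a finite $\Delta$-complex $Y$ of dimension $k$, which is a polyhedron after subdivision. It comes with a natural map $\varphi:Y\to M$, and our chain map lifts to $Y$. Given a continuous $f:Y\to\R^{2k}$, push the lift forward by $f$ and apply the theorem quoted above. We find $y,y'\in Y$, in the supports of the chains of two disjoint faces, with $f(y)=f(y')$. Since $|\varphi(y)-\varphi(y')|\ge\delta_0$, the triple $(Y,\varphi,\delta_0)$ is a witness.

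Finally, let $p=2k-1$. By the K\"unneth formula, $H_k(M\times S^1)\ne0$, so $(M\times S^1,2k)$ has a witness $(Y,(\varphi_1,\varphi_2),\delta_0)$ of dimension $k$. Given a continuous $f:Y\to\R^p$, compose $(f,\varphi_2)$ with an embedding of $\R^p\times S^1$ into $\R^{2k}$. The witness property gives $y,y'$ with $f(y)=f(y')$, $\varphi_2(y)=\varphi_2(y')$, and consequently $|\varphi_1(y)-\varphi_1(y')|\ge\delta_0$. Thus $(Y,\varphi_1,\delta_0)$ is a witness for $(M,p)$.
\end{proof}

\end{document}
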